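\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[toc,page]{appendix}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}[1]{\mathcal{P}(#1)}
\newcommand{\C}{\mathcal{C}}
\newcommand{\zbar}{\overline{z}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem*{Thm*}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}

\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Prbm}{Problem}
\newtheorem*{Prbm*}{Problem}
\newtheorem{Ex}{Example}

\theoremstyle{remark}
\newtheorem{Rmk}[Thm]{Remark}

\title{Duality for the quadratic optimal transportation problem by a single projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

\subsection{Introduction}
In the classical optimal transportation problem (OT), the total cost is linear in the transportation plan. The Gromov--Wasserstein distance and the quadratic assignment problem instead charge a cost to each pair of shipments. This leads to the following problem, studied by Jeong \cite{Jeong} and by Wang and Zhang \cite{WZ}.
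\begin{Prbm*}[QOT]
\begin{equation*}
\inf_{\pi\in\Pi(\mu,\nu)}\iint c\,d\pi d\pi .
\end{equation*}
\end{Prbm*}
The main result of \cite{Jeong} is a duality formula for \emph{squared} costs, that is, costs of the form $c(z,\zbar)=\int S(z,w)S(\zbar,w)\,d\omega(w)$.
\begin{Thm*}[Jeong's duality, rough statement]
If $c$ is squared, then
\begin{equation*}
\inf_{\pi}\sqrt{\iint c\,d\pi d\pi}=\sup_{(f,\phi,\psi)}\left(\int\phi\,d\mu+\int\psi\,d\nu\right),
\end{equation*}
where $\|f\|_{L^2(\omega)}\le1$ and $\phi(x)+\psi(y)\le\int S(x,y,w)f(w)\,d\omega(w)$.
\end{Thm*}

The original proof uses two duality arguments in succession. A minimax identity, proved with the Hahn--Banach theorem, produces $f$. The Kantorovich duality theorem for OT is then quoted to produce $\phi$ and $\psi$.

We give a proof that needs neither step. We append to the vector $S(z,\cdot)$ finitely many coordinates that test the marginals, and take the shortest vector in the closed convex hull of the enlarged vectors. Its direction gives an admissible triple $(f,\phi,\psi)$, and its length is the value of that triple. The convex combinations that approximate it give an optimal plan in the limit. Kantorovich duality on compact spaces comes out as a special case. The argument also uses no continuity or boundedness of $S$.

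Section \ref{sec: problem} states the two problems and compares the proof with earlier work. Section \ref{sec: prop} contains two routine facts about the total cost, and Section \ref{sec: dual} proves the theorem. The appendix treats the variant in which the dual constraint is imposed only almost everywhere.

\subsection{Notations}
As in \cite{Jeong}, $\mu$ and $\nu$ are Borel probability measures on compact Polish spaces $X$ and $Y$. We write $z=(x,y)$ and $\zbar$ for points of $Z=X\times Y$. The set of Borel probability measures on $Z$ is $\Prob{Z}$, and $\Pi(\mu,\nu)$ consists of those with marginals $\mu$ and $\nu$. Besides basic integration theory and the Stone--Weierstrass theorem, we use two textbook facts.
\begin{itemize}
\item[(F1)] A nonempty closed convex subset $K$ of a real Hilbert space contains a vector $u$ of least norm, and $\langle u,v\rangle\ge\|u\|^2$ for all $v\in K$.
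\item[(F2)] Every sequence in $\Prob{Z}$ has a subsequence that converges weakly in $\Prob{Z}$.
\end{itemize}

\section{Quadratic transportation problem}\label{sec: problem}

\subsection{The problem and its dual}
We keep the standing assumption of \cite[Section 2.1]{Jeong} that $c:Z\times Z\to\R$ is lower semi-continuous. Then $c$ is bounded below, so the total cost
\begin{equation*}
\C(\pi)=\iint c(z,\zbar)\,d\pi(z)d\pi(\zbar)\in(-\infty,\infty]
\end{equation*}
is defined for every $\pi\in\Prob{Z}$.

\begin{Prbm}\label{prbm: primal}
Minimize $\C(\pi)$ over $\pi\in\Pi(\mu,\nu)$.
\end{Prbm}

\begin{Def}
The cost $c$ is \emph{squared}, with \emph{square root} $S$, if there are a probability space $(W,\omega)$ and a measurable function $S:Z\times W\to\R$ such that $S(z,\cdot)\in L^2(\omega)$ for every $z$ and
\begin{equation*}
c(z,\zbar)=\langle S(z,\cdot),S(\zbar,\cdot)\rangle_{L^2(\omega)}\qquad\text{for all }z,\zbar\in Z.
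\end{equation*}
For $f\in L^2(\omega)$ we put $S^f(z)=\langle f,S(z,\cdot)\rangle_{L^2(\omega)}$.
\end{Def}

The \emph{continuously squared} costs of \cite{Jeong} are the case in which $W$ is a metric space and $S$ is continuous. From now on $c$ is squared. We call $(f,\phi,\psi)$ \emph{admissible} if $\|f\|_{L^2(\omega)}\le1$, the Borel functions $\phi:X\to\R$ and $\psi:Y\to\R$ are integrable for $\mu$ and $\nu$ respectively, and
\begin{equation}\label{eqn: constraint}
\phi(x)+\psi(y)\le S^f(x,y)
\end{equation}
for all $(x,y)\in Z$. The \emph{value} of the triple is $\int\phi\,d\mu+\int\psi\,d\nu$.

\begin{Prbm}\label{prbm: dual}
Maximize the value over all admissible triples.
\end{Prbm}

In \cite{Jeong}, the constraint on $(\phi,\psi)$ is stated pointwise in Appendix A and $\mu\otimes\nu$-almost everywhere in Section 4. Our appendix shows that the two conventions give the same supremum whenever $S$ is continuous and $c$ is bounded. This covers the setting of the original proof, which uses a uniform bound on $S$ \cite[proof of Lemma 3.15]{Jeong}. For unbounded $c$ the almost everywhere version can be false.

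\subsection{Comparison with other proofs}

\subsubsection{Proofs through Kantorovich duality}
Jeong shows that the functions $\int S(z,\cdot)\,d\pi(z)$, $\pi\in\Pi(\mu,\nu)$, form a compact convex subset of $L^2(\omega)$, separates this set from a ball to exchange an infimum and a supremum, and applies Kantorovich duality to each cost $S^f$ \cite[Lemmas 3.15, 4.1 and Theorem 4.2]{Jeong}. The exchange can be shortened by a minimax theorem or by (F1), but Kantorovich duality must then still be proved. Short proofs of it, such as those of Edwards \cite{Edwards} and of Savar\'e and Sodini \cite{SS}, need a duality argument of their own, by the Hahn--Banach and Fenchel--Moreau theorems respectively. Houry, Genans, Feydy and Vialard \cite[Theorems 2 and 3]{HGFV} obtain related formulas for differences of convex costs, and they too take the duality of the linear problem as an input.

\subsubsection{Penalization of the marginals}
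The closest method is that of Korman, McCann and Seis \cite{KMS}. We owe to them the idea of proving duality by penalizing the marginals quadratically and reading the potentials from a first order condition. They treat a linear cost with a capacity bound on the density of the plan, and reach Kantorovich duality through a further limit \cite{KMS2}. Replacing the marginal constraints by finitely many moments, with finitely supported plans, appears in \cite{ACEL}. Penalizing the marginals through Hilbert space embeddings appears in \cite{MNJ,SN}. In potential theory, the inequality in (F1) is familiar as Frostman's lower bound for the potential of an equilibrium measure; see \cite{Fuglede}.

What we add is the observation that a squared cost and a penalty on finitely many moments together form one squared Hilbert norm. A single use of (F1) then gives all three dual variables. There is no need for a minimizing measure of the penalized problem, a penalized dual problem, or any estimate on the potentials.

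\section{Elementary properties}\label{sec: prop}

\begin{Lem}\label{lem: lsc}
$\C$ is lower semi-continuous for weak convergence in $\Prob{Z}$.
\end{Lem}
\begin{proof}
The map $\pi\mapsto\iint k\,d\pi d\pi$ is continuous if $k(z,\zbar)=a(z)b(\zbar)$ with $a,b$ continuous. By Stone--Weierstrass, it is continuous for every continuous $k$. Since $c$ is an increasing limit of continuous functions, monotone convergence shows that $\C$ is a supremum of such maps.
\end{proof}

The next lemma is the easy half of the duality.

\begin{Lem}\label{lem: weak}
If $\pi\in\Pi(\mu,\nu)$, then $\C(\pi)\ge0$, and every admissible triple has value at most $\sqrt{\C(\pi)}$.
\end{Lem}
\begin{proof}
Let $A_m=\{z\mid c(z,z)\le m\}$ and $g_m(w)=\int_{A_m}S(z,w)\,d\pi(z)$. For an admissible triple $(f,\phi,\psi)$,
\begin{align*}
\int_{A_m}(\phi(x)+\psi(y))\,d\pi&\le\int_{A_m}S^f\,d\pi=\langle f,g_m\rangle_{L^2(\omega)}\\
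&\le\|g_m\|_{L^2(\omega)}=\left(\int_{A_m}\int_{A_m}c\,d\pi d\pi\right)^{1/2}.
\end{align*}
Both equalities are Fubini's theorem, which applies because $\|S(z,\cdot)\|_{L^2(\omega)}^2\le m$ on $A_m$. Now let $m\to\infty$. The sets $A_m$ increase to $Z$, the function $\phi(x)+\psi(y)$ is $\pi$-integrable, and $c$ is bounded below, so both claims follow.
\end{proof}

\section{Duality for the squared costs}\label{sec: dual}

We first express the marginal conditions by countably many equations. Let $\mathcal N$ be the vector space of functions $\alpha(x)+\beta(y)$, where $\alpha$ and $\beta$ are continuous and $\int\alpha\,d\mu=\int\beta\,d\nu=0$. As a subspace of $C(Z)$ it is separable, so we can fix a sequence $h_1,h_2,\dots$ that is uniformly dense in $\mathcal N$. For $\pi\in\Prob{Z}$,
\begin{equation}\label{eqn: test}
\int h_k\,d\pi=0\ \text{ for all }k\quad\Longrightarrow\quad\pi\in\Pi(\mu,\nu),
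\end{equation}
because $\mathcal N$ contains $a(x)-\int a\,d\mu$ and $b(y)-\int b\,d\nu$ for all continuous $a$ and $b$.

Let $D$ be the supremum of the values of the admissible triples in which $\phi$ and $\psi$ are continuous. The zero triple shows that $D\ge0$.

\begin{Lem}\label{lem: projection}
For every integer $n\ge1$ there is a finitely supported $\pi_n\in\Prob{Z}$ with
\begin{equation}\label{eqn: penalized}
\C(\pi_n)+n^2\sum_{k=1}^n\left(\int h_k\,d\pi_n\right)^2\le D^2+\frac1n .
\end{equation}
\end{Lem}
\begin{proof}
In the Hilbert space $L^2(\omega)\oplus\R^n$, put
\begin{equation*}
v(z)=\big(S(z,\cdot),\,nh_1(z),\dots,nh_n(z)\big).
\end{equation*}
For a finitely supported probability measure $\pi_n=\sum_it_i\delta_{z_i}$, the left side of \eqref{eqn: penalized} equals $\|\sum_it_iv(z_i)\|^2$. Let $u$ be the vector of least norm in the closed convex hull of $v(Z)$, and let $r=\|u\|$. Since $u$ is a limit of convex combinations $\sum_it_iv(z_i)$, it suffices to prove $r\le D$.

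We may assume $r>0$. Write $u/r=(f,a_1,\dots,a_n)$, so that $\|f\|_{L^2(\omega)}\le1$. By (F1), for every $z\in Z$,
\begin{equation*}
r\le\langle u/r,v(z)\rangle=S^f(z)+n\sum_{k=1}^na_kh_k(z).
\end{equation*}
The last term belongs to $\mathcal N$, so it equals $\alpha(x)+\beta(y)$ with $\alpha,\beta$ continuous and of mean zero. The inequality now says that $(f,\,r-\alpha,\,-\beta)$ is admissible. This triple has value $r$, and so $r\le D$.
\end{proof}

Letting $n\to\infty$ gives the duality formula of \cite[Theorem 4.2]{Jeong}.

\begin{Thm}\label{thm: duality}
Let $c$ be a lower semi-continuous squared cost with square root $S$. Then
\begin{equation}\label{eqn: duality}
\min_{\pi\in\Pi(\mu,\nu)}\sqrt{\iint c\,d\pi d\pi}=\sup_{(f,\phi,\psi)\ \mathrm{admissible}}\left(\int\phi\,d\mu+\int\psi\,d\nu\right)
\end{equation}
in $[0,\infty]$. The supremum is unchanged if $\phi$ and $\psi$ are required to be continuous.
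\end{Thm}
\begin{proof}
By Lemma \ref{lem: weak}, it suffices to find $\pi\in\Pi(\mu,\nu)$ with $\C(\pi)\le D^2$. If $D=\infty$, take $\mu\otimes\nu$. Otherwise, use (F2) to choose a weak limit $\pi$ of a subsequence of the measures $\pi_n$ in Lemma \ref{lem: projection}. Since $\C(\pi_n)$ is a squared norm, \eqref{eqn: penalized} gives
\begin{equation*}
\left|\int h_k\,d\pi_n\right|\le\frac{\sqrt{D^2+1}}{n}\qquad(n\ge k).
\end{equation*}
Thus $\int h_k\,d\pi=0$ for every $k$, and $\pi\in\Pi(\mu,\nu)$ by \eqref{eqn: test}. Also $\C(\pi_n)\le D^2+1/n$, so $\C(\pi)\le D^2$ by Lemma \ref{lem: lsc}.
\end{proof}

\begin{Rmk}
Let $g:Z\to[0,\infty)$ be lower semi-continuous, let $W$ be a point, and put $S=g$. Then $c(z,\zbar)=g(z)g(\zbar)$ is lower semi-continuous, $\sqrt{\C(\pi)}=\int g\,d\pi$, and $f=1$ is the best choice in Problem \ref{prbm: dual}. So \eqref{eqn: duality} becomes Kantorovich duality for the cost $g$. The proof above therefore contains a proof of the result that \cite{Jeong} quotes.
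\end{Rmk}

\begin{thebibliography}{99}

\bibitem{ACEL}
A. Alfonsi, R. Coyaud, V. Ehrlacher and D. Lombardi.
Approximation of optimal transport problems with marginal moments constraints.
arXiv:1905.05663, 2019.

\bibitem{Edwards}
D. A. Edwards.
A simple proof in Monge--Kantorovich duality theory.
\emph{Studia Math.} 200 (2010), no.~1.

\bibitem{Fuglede}
B. Fuglede.
On the theory of potentials in locally compact spaces.
\emph{Acta Math.} 103 (1960), 139--215.

\bibitem{HGFV}
G. Houry, F. Genans, J. Feydy and F.-X. Vialard.
A unified dual method for matching problems.
arXiv:2609.39339, 2026.

\bibitem{Jeong}
S. Jeong.
Quadratic optimal transportation problem with a positive semi definite structure on the cost function.
arXiv:2408.05161, 2024.

\bibitem{KMS}
J. Korman, R. J. McCann and C. Seis.
An elementary approach to linear programming duality with application to capacity constrained transport.
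\emph{J. Convex Anal.} 22 (2015), 797--808.

\bibitem{KMS2}
J. Korman, R. J. McCann and C. Seis.
Dual potentials for capacity constrained optimal transport.
arXiv:1307.7774, 2013.

\bibitem{MNJ}
P. Manupriya, J. S. Nath and P. Jawanpuria.
MMD-regularized unbalanced optimal transport.
arXiv:2011.05001, 2020.

\bibitem{SN}
T. Saito and Y. Nakano.
Solving Monge problem by Hilbert space embeddings of probability measures.
arXiv:2412.03478, 2024.

\bibitem{SS}
G. Savar\'e and G. E. Sodini.
A simple relaxation approach to duality for optimal transport problems in completely regular spaces.
\emph{J. Convex Anal.} 29 (2022), 1--12.

\bibitem{WZ}
R. Wang and Z. Zhang.
Quadratic-form optimal transport.
arXiv:2501.04658, 2025.

\end{thebibliography}

\begin{appendices}

\section{The almost everywhere constraint}
This appendix reconciles the two conventions for the dual constraint in \cite{Jeong}. It is not used in the proof of Theorem \ref{thm: duality}.

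\begin{Prop}\label{prop: ae}
Suppose that $S$ is continuous and $c$ is bounded. Then \eqref{eqn: duality} remains true if \eqref{eqn: constraint} is required only $\mu\otimes\nu$-almost everywhere.
\end{Prop}
\begin{proof}
Weakening the constraint cannot decrease the supremum, and the proof of Lemma \ref{lem: weak} uses \eqref{eqn: constraint} only $\pi$-almost everywhere. So suppose that \eqref{eqn: constraint} holds $\mu\otimes\nu$-almost everywhere. It suffices to show that it holds on a product $X_0\times Y_0$ with $\mu(X_0)=\nu(Y_0)=1$, since such a product has full measure for every $\pi\in\Pi(\mu,\nu)$.

The function $S^f$ is continuous. For bounded $S$ this is dominated convergence. In general it follows from Vitali's convergence theorem, because
\begin{equation*}
\int_B|S(z,w)f(w)|\,d\omega(w)\le(\sup c)^{1/2}\,\|f1_B\|_{L^2(\omega)}
\end{equation*}
for all $z\in Z$ and all measurable $B\subset W$.

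By Fubini's theorem, there is a Borel set $X_0$ of full measure such that, for each $x\in X_0$, \eqref{eqn: constraint} holds for $\nu$-almost every $y$. Choose a sequence $(x_i,\phi(x_i))$ that is dense in the graph $G=\{(x,\phi(x))\mid x\in X_0\}\subset X\times\R$. The set $Y_0$ of those $y$ for which \eqref{eqn: constraint} holds at every $(x_i,y)$ has full measure. For $y\in Y_0$, the closed set $\{(x,t)\mid t+\psi(y)\le S^f(x,y)\}$ contains this sequence, so it contains $G$. Hence \eqref{eqn: constraint} holds on $X_0\times Y_0$.
\end{proof}

The boundedness assumption cannot be omitted from Proposition \ref{prop: ae}.

\begin{Ex}
Let $\mu=\nu$ be Lebesgue measure on $X=Y=[0,1]$. Take $W=[0,\infty)$, $d\omega=(1+w)^{-2}dw$ and
\begin{equation*}
S(x,y,w)=|x-y|\,(1+w)^2e^{-|x-y|w}.
\end{equation*}
This function is continuous and nonnegative, and $S(z,\cdot)\in L^2(\omega)$ for every $z$. The cost $c$ is therefore finite, and it is lower semi-continuous by Fatou's lemma. Since $S$ vanishes when $x=y$, the plan $(\mathrm{Id}\times\mathrm{Id})_\sharp\mu$ has total cost $0$. For $f=1$, however, $S^f(x,y)=1$ whenever $x\ne y$. Thus $(f,\phi,\psi)=(1,1,0)$ satisfies \eqref{eqn: constraint} $\mu\otimes\nu$-almost everywhere and has value $1$.
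\end{Ex}

\end{appendices}
\end{document}
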